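# Nonconvex Penalised Regression under Infinite-Variance Errors and Arbitrary Dimensions: an Exact Criterion for Fast Local Minima

Claude

*Autonomous unpublished manuscript*

This paper has two parts.

Part 1 sharpens the main theorem of Xu and Lee (2025, Theorem S.1) on fast converging local minima, in its heavy-tailed setting. We first replace their bound on the dimension by its square, and show that the new bound is optimal for selecting the strong signals. For SCAD with independent covariates, we then find exactly the dimensions in which a fast local minimum exists. They form two ranges separated by a gap. In the upper range the estimated strong signals are asymptotically normal and converge polynomially faster than oracle least squares.

Part 2 contains the proofs.

## 1 Theory

### 1.1 Theory under a wider range of dimensions

Write $a\prec b$ for $a=o(b)$, $a\preceq b$ for $a=O(b)$, and $a\asymp b$ for $a\preceq b\preceq a$. The abbreviation "whp" means with probability tending to one, and $\|\cdot\|$ is the Euclidean or spectral norm.

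We observe $n$ independent copies of $(\boldsymbol X,Y)$, where $Y=\boldsymbol X^\top\beta_0+\epsilon$ and $\boldsymbol X=(X^{(1)},\dots,X^{(p)})^\top$. The objective function is

$$Q(\beta)=\sum_{i=1}^n(Y_i-\boldsymbol X_i^\top\beta)^2+\lambda\kappa\sum_{j=1}^pq(|\beta_j|/\kappa),\qquad q(0)=0,\quad q'(t)=1\wedge\frac{(\alpha-t)_+}{\alpha-1}.$$

SCAD (Fan and Li, 2001) has $\kappa=\lambda/(2n)$. MCP (Zhang, 2010) is the limit as $\kappa\to0$ with $\alpha\kappa$ held fixed. The quantities $p,\beta_0,\lambda,\kappa,\alpha$ may depend on $n$.

Let $\mathcal A_0$ be the set of strong signals, $\mathcal C=\mathbb E\boldsymbol X\boldsymbol X^\top$, and $\mathbb B(a)=\{\beta:\|\beta-\beta_0\|_\infty\le a\}$. Following Xu and Lee, put

$$B_U=\min_{j\in\mathcal A_0}|\beta_0^{(j)}|,\qquad B_0=\|\beta_0^{\mathcal A_0^c}\|_1,\qquad \psi=B_0\vee\frac\lambda n\Big(1-\frac{B_U}{\alpha\kappa}\Big)_+ .$$

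We use the following conditions.

**(H1)** The error $\epsilon$ is independent of $\boldsymbol X$. Its law is fixed, with mean zero and $\mathbb P(|\epsilon|>t)\asymp t^{-\gamma}$ as $t\to\infty$, where $\gamma\in(1,2)$. For constants $C$ and $\nu\ge2\gamma$, $\mathbb P(|X^{(j)}|>t)\le Ct^{-\nu}$ for all $j$ and $t>0$. We set
$$T=n^{2/\gamma},\qquad M=p^{1/\nu}.$$

**(H2)** $\sqrt T\prec\lambda\prec n$, $\liminf\alpha>1$ and $\mu:=\lambda/\{2n(\alpha-1)\kappa\}\preceq1$. The size $|\mathcal A_0|\ge1$ is fixed, and $\max_{j\notin\mathcal A_0}|\beta_0^{(j)}|\prec\lambda/n\preceq B_U$.

**(H3)** For some fixed $\delta>0$, the smallest eigenvalue of $\mathcal C_{\mathcal A_0\mathcal A_0}-\mu\Lambda$ has a positive lower limit, where $\Lambda=\operatorname{diag}(\mathbf 1\{|\beta_0^{(j)}|<(1+\delta)\alpha\kappa\}:j\in\mathcal A_0)$.

The choice $\nu=2\gamma$ gives the tail condition $(\mathcal T_3)$ of Xu and Lee. Condition (H3) is a second-order condition on the strong signals alone. The dependence among the covariates is otherwise arbitrary.

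**Theorem 1.** *Assume (H1)–(H3) and $p\prec(\lambda/\sqrt T)^\nu$. A local minimum $\hat\beta$ with $|\operatorname{supp}\hat\beta|=O_p(1)$ and $\|\hat\beta-\beta_0\|_1=o_p(\lambda/n)$ exists whp if and only if $\psi\prec\lambda/n$. In that case $\|\hat\beta-\beta_0\|_1=O_p(\sqrt T/n+\psi)$, and the following hold whp.*

*(i) $\hat\beta$ is a strict local minimum with support $\mathcal A_0$.*

*(ii) For a constant $c>0$, $\hat\beta$ is the only stationary point in $\mathbb B(c\lambda/n)$.*

*(iii) Let $B_U\succ\lambda/n$ and fix $K>0$. Every other stationary point in $\mathbb B(K\lambda/n)$ has support $\supsetneq\mathcal A_0$. If also $\liminf B_U/(\alpha\kappa)>1$, then $\hat\beta$ is the least squares estimator on $\mathcal A_0$ and the unique minimiser of $Q$ over $\mathbb B(K\lambda/n)$.*

The following design shows that the bound on $p$ is optimal for every penalty in the class.

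**(H4)** $\boldsymbol X^{\mathcal A_0}$ has a fixed law with mean zero and nonsingular covariance. The other covariates are i.i.d. and independent of $\boldsymbol X^{\mathcal A_0}$. Their law is fixed and symmetric, with $\mathbb P(|X^{(j)}|>t)\asymp t^{-\nu}$. Moreover $B_0\prec\lambda/n$.

**Proposition 1.** *Assume (H1), (H2), (H4) and $p\succeq(\lambda/\sqrt T)^\nu$. For fixed $K$, the probability that $\mathbb B(K\lambda/n)$ contains a stationary point with support $\mathcal A_0$ has upper limit less than one. It tends to zero if $p\succ(\lambda/\sqrt T)^\nu$.*

**Remark 1.** Xu and Lee (2025, Remark S.2) require $p\prec\lambda^\gamma/n$. Under the same tails, Theorem 1 allows $p\prec(\lambda^\gamma/n)^2$. Their rate $r_0$ has the order of the reciprocal $\ell_1$ error, so their condition $r_0\succ n/\lambda$ corresponds to the first assertion of Theorem 1. Parts (ii) and (iii) also drop their requirement that competing solutions be sparse.

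**Remark 2.** The construction in Theorem 1 is the witness method used by Fan and Lv (2011) and Loh and Wainwright (2017). The larger range comes from conditioning on the errors, which all $p$ scores share, before applying a Fuk–Nagaev bound. Wu and Wu (2016) use bounds of this type in high-dimensional regression.

### 1.2 Theory under arbitrary dimensions

Proposition 1 leaves open whether a local minimum with a different support can converge fast. We settle this under one more condition.

**(H5)** $\kappa\succeq\lambda/n$, $\liminf B_U/(\alpha\kappa)>1$, and $n^{c_0}\sqrt T\le\lambda\le n^{1-c_0}$ for some $c_0>0$. The error has an absolutely continuous density $f$ with $f(0)>0$ and finite Fisher information.

This covers SCAD with Student $t_\gamma$ errors. Let $D_n$ be the infimum of $\|\beta-\beta_0\|_\infty$ over all local minima of $Q$, sparse or not.

**Theorem 2.** *Assume (H1), (H2), (H4) and (H5), with no restriction on $p$. Then $D_n=o_p(\lambda/n)$ if and only if*

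$$\frac{\sqrt T\,p^{1/\nu}}{n+p^{2/\nu}}\prec\frac\lambda n. \tag{1.1}$$

*If $(\lambda/\sqrt T)^\nu\prec p\preceq(n\sqrt T/\lambda)^\nu$, then for every $a\prec\lambda/n$ the cube $\mathbb B(a)$ contains no stationary point whp.*

**Remark 3.** The largest error has order $\sqrt T$, and the largest covariate in the same row has order $M$. The left side of (1.1) is the order of the coefficient obtained by regressing that single error on that covariate's column. It is small both when $M$ is small and when $M$ is large.

**Remark 4.** Loh and Wainwright (2017) and Feng and Zhang (2019) give sufficient conditions for oracle behaviour of concave penalties. Han and Wellner (2019) and Kuchibhotla and Chakrabortty (2022) give upper bounds for the LASSO under polynomial error tails. These analyses choose the penalty large enough to control the noise scores. Fan, Fan and Barut (2014) show by example that the LASSO can lose sign consistency under stable errors. Theorem 2 is a necessary and sufficient condition, and it continues to apply when the largest score exceeds the penalty level by an arbitrarily large factor.

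### 1.3 Estimation of strong signals beyond the gap

Define

$$M_i=1\vee\max_{j\notin\mathcal A_0}|X_i^{(j)}|,\qquad h_i=\frac{\lambda}{2M_i},\qquad r_i^0=\operatorname{sgn}(\epsilon_i)\,(|\epsilon_i|\wedge h_i),$$

$$\sigma_n^2=\mathbb E(r_1^0)^2,\qquad \pi_n=\mathbb P(|\epsilon_1|\le h_1),\qquad R_n=\sqrt n\,\pi_n/\sigma_n.$$

**Theorem 3.** *Assume the conditions of Theorem 2 and $p\succ(n\sqrt T/\lambda)^\nu$. For some $c>0$, the stationary points in $\mathbb B(c\lambda/n)$ form whp a non-empty set of local minima. Uniformly over its members $\hat\beta$, we have $\|\hat\beta^{\mathcal A_0^c}\|=O_p(\sqrt T/M)$, $|\operatorname{supp}\hat\beta|\to\infty$ in probability, and*

$$R_n(\hat\beta-\beta_0)^{\mathcal A_0}=\mathcal C_{\mathcal A_0\mathcal A_0}^{-1}\frac1{\sqrt n\,\sigma_n}\sum_{i=1}^nr_i^0\boldsymbol X_i^{\mathcal A_0}+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal C_{\mathcal A_0\mathcal A_0}^{-1}). \tag{1.2}$$

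*The rate satisfies*

$$R_n\asymp\sqrt n\,\Big(1\wedge\frac M\lambda\Big)^{1-\gamma/2}\succeq\frac n{\sqrt T}\Big(\frac Tn\Big)^{1-\gamma/2}. \tag{1.3}$$

**Remark 5.** Since $T/n=n^{2/\gamma-1}$, the rate $R_n$ is polynomially faster than the oracle rate $n/\sqrt T$, the best rate in Xu and Lee (2025). The two results are compatible because the present local minima have unbounded support.

**Remark 6.** Expansion (1.2) is that of a Huber estimator with random thresholds $h_i$. A column with one very large entry acts almost as an indicator of one observation. Gannaz (2007) and She and Owen (2011) show that adding $\ell_1$-penalised indicators to least squares gives Huber regression. Lecué and Mendelson (2017) use spiked columns to obstruct sparse recovery. The main work in Theorem 3 is to control the remaining entries of these columns all the way down to the threshold in (1.1).

Under the conditions of Theorem 2, three phases appear as $p$ increases.

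(a) If $p\prec(\lambda/\sqrt T)^\nu$, the fast local minimum is least squares on $\mathcal A_0$.

(b) If $(\lambda/\sqrt T)^\nu\preceq p\preceq(n\sqrt T/\lambda)^\nu$, no sequence of local minima has componentwise error uniformly $o_p(\lambda/n)$.

(c) If $p\succ(n\sqrt T/\lambda)^\nu$, fast local minima exist again and obey (1.2).

For example, take $\gamma=3/2$, $\nu=3$ and $\lambda=n^{5/6}$. The theorem of Xu and Lee covers $p\prec n^{1/4}$. Phase (a) is $p\prec n^{1/2}$ and phase (c) is $p\succ n^{5/2}$. In phase (c) the strong signals converge at rate $n^{1/2}$, against the oracle rate $n^{1/3}$.

Theorem 3 immediately gives the following bound for the whole vector.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $p\succeq(nT)^{\nu/2}$ and $B_0\preceq n^{-1/2}$. Then whp there is a local minimum with $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$, although the errors have infinite variance.*

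### 1.4 Concluding remarks

The criterion $\psi\prec\lambda/n$ remains valid for $p\prec(\lambda/\sqrt T)^\nu$, and this is the exact range in which a fast local minimum can be guaranteed to select $\mathcal A_0$. Beyond it, under (H4) and (H5), fast convergence is first lost and then regained at a better rate.

Theorems 2 and 3 do not cover MCP or dependent inactive covariates. All results concern $Q$ as defined above, without rescaling columns by their sample norms. We make no claim about which local minimum an algorithm finds.

## 2 Proofs

### 2.1 Preliminaries

The positive constants $c,C$ may change from line to line. Put $\mathcal A=\mathcal A_0$, $L=\lambda/2$, $\ell=\log n$ and $w=\beta_0^{\mathcal A^c}$. The design matrix is $\mathbb X=(G,Z)$, where $G$ holds the columns in $\mathcal A$. A single subscript on a matrix selects columns. From now on $\epsilon$ denotes the error vector.

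For a candidate $\beta$, write $d=\beta-\beta_0$, $\theta=d^{\mathcal A}$ and $b=\beta^{\mathcal A^c}$. Its residual is
$$r=\epsilon-\mathbb Xd=\epsilon+Zw-G\theta-Zb.$$
Stationarity means that $|\mathbb X_j^\top r|\le L$ for all $j$, and $\mathbb X_j^\top r=Lq'(|\beta_j|/\kappa)\operatorname{sgn}\beta_j$ when $\beta_j\neq0$.

Truncation at $\sqrt T$ gives $\|\epsilon\|+|\sum_i\epsilon_i|=O_p(\sqrt T)$. The lower tail bound gives $\sqrt T/\|\epsilon\|_\infty=O_p(1)$.

The Fuk–Nagaev inequality (Nagaev, 1979) states that, for independent centred $\xi_i$, $x>0$ and $k\ge1$,

$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge x\Big)\le\sum_i\mathbb P(|\xi_i|>x/k)+2\Big(\frac{ek\sum_i\mathbb E\xi_i^2}{x^2}\Big)^k. \tag{2.1}$$

If the $\xi_i$ have tails at most $Ct^{-\nu}$, it follows for fixed $v\in\mathbb R^n$ that

$$\mathbb P(|v^\top\xi|\ge x)\le C_k\{(\|v\|_\nu/x)^\nu+(\|v\|/x)^{2k}\}. \tag{2.2}$$

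We also use a standard property of proximal maps (Moreau, 1965).

**(P)** Consider $\min_u\{\frac12\|y-Au\|^2+k(u)\}$, where $k$ is convex and the minimum is attained for every $y$. The optimal residual is unique and is the gradient in $y$ of the optimal value, which is convex. The residual and the fitted vector are both 1-Lipschitz in $y$.

**Lemma 1.** *Assume (H1) and $\log p\preceq\ell$. Then whp, for all $j$, $v\in\mathbb R^n$ and $m>0$,*
$$\sum_i|\mathbb X_{ij}v_i|\mathbf 1\{|\mathbb X_{ij}|\le m\}\le C(\sqrt n\|v\|+m\|v\|_\infty).$$

*Proof.* Fix $t\in(2,2\gamma)$. The variables $\mathbb X_{ij}^2\mathbf 1\{|\mathbb X_{ij}|\le\sqrt n\}$ lie in $[0,n]$, have bounded means, and have variances at most $Cn^{2-t/2}$. By (2.1) with $x=kn$, their sum over $i$ exceeds $(C+k)n$ with probability at most $C_kn^{-k(t/2-1)}$. A column has $k$ or more entries exceeding $\sqrt n$ in modulus with probability at most $(Cn^{1-\nu/2})^k$.

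For a large fixed $k$, both probabilities are $o(1/p)$. Apply Cauchy–Schwarz to the entries of modulus at most $\sqrt n$, and bound each remaining term by $m\|v\|_\infty$. □

### 2.2 Proof of Theorem 1

Condition on $\epsilon$, centre the covariates, and apply (2.2) with $k=\nu/2$. This gives $G^\top\epsilon=O_p(\sqrt T)$ and, by a union bound, $\|\mathbb X^\top\epsilon\|_\infty=O_p(M\sqrt T)$.

Next apply Lemma 1 with $m=\max_{i,j}|\mathbb X_{ij}|=O_p(n^{1/\nu}M)$. Every column satisfies $\mathbb E\|\mathbb X_k\|\le C\sqrt n$ and $\mathbb E\|\mathbb X_k\|_\infty\le Cn^{1/\nu}$. Also $G^\top G/n-\mathcal C_{\mathcal A\mathcal A}=o_p(1)$ and $n^{2/\nu}M\le\sqrt TM\prec\lambda\prec n$. Hence

$$\|\mathbb X^\top\epsilon\|_\infty=o_p(\lambda),\qquad\|\mathbb X^\top Zw\|_\infty=O_p(nB_0),\qquad\max_{k\in\mathcal A}\|\mathbb X^\top\mathbb X_k\|_\infty\le Cn\ \text{ whp}. \tag{2.3}$$

*Necessity.* If $\hat\beta$ is as stated, then
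$$B_0\le\|\hat\beta-\beta_0\|_1+|\operatorname{supp}\hat\beta|\,\|w\|_\infty=o_p(\lambda/n).$$
Take $j\in\mathcal A$ with $|\beta_0^{(j)}|=B_U$. Then $\hat\beta_j\ne0$ whp, and stationarity with (2.3) gives $q'(|\hat\beta_j|/\kappa)=o_p(1)$. Thus $(\alpha\kappa-|\hat\beta_j|)_+=o_p(\alpha\kappa)$. Since $\lambda/n\preceq\alpha\kappa$, we obtain $\{1-B_U/(\alpha\kappa)\}_+\to0$. So $\psi\prec\lambda/n$.

*Sufficiency and (i).* Let $\mathcal U$ be the set of $\beta$ with $|d_j|\le\delta|\beta_0^{(j)}|/(1+\delta)$ for all $j\in\mathcal A$. On $\mathcal U$ the strong coordinates are nonzero, and those with $\Lambda_{jj}=0$ have constant penalty. The penalty on $\mathcal A$ in $Q/2$ therefore becomes convex on $\mathcal U$ after adding $n\mu\theta^\top\Lambda\theta/2$.

By (H3), the restriction of $Q$ to $\mathcal U\cap\{b=0\}$ is whp $cn$-strongly convex. Its gradient at $\theta=0$ is $O_p(\sqrt T+n\psi)$. Its minimiser $\hat\beta$ thus has $\|\hat\theta\|=O_p(\sqrt T/n+\psi)=o_p(\lambda/n)$ and is interior whp.

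By (2.3), its residual satisfies $\|\mathbb X^\top\hat r\|_\infty=o_p(\lambda)$. So whp, throughout a small neighbourhood of $\hat\beta$, we have $\|Z^\top r\|_\infty\le L/2$ and $q'(|b_j|/\kappa)=1$. There, replacing a nonzero $b$ by zero strictly lowers $Q$. This proves (i) and the error bound.

*Part (ii).* Note that

$$q'(|x|/\kappa)\ge1/2\quad\text{for }|x|\le(\alpha-1)\kappa/2,\qquad\text{and}\quad(\alpha-1)\kappa\succeq\lambda/n. \tag{2.4}$$

For small $c$, let $\hat\beta+v\in\mathbb B(c\lambda/n)\subset\mathcal U$ be stationary. Subtract the two sets of stationarity conditions and take the inner product with $v$. This gives
$$\|\mathbb Xv\|^2\le n\mu\,v^{\mathcal A\top}\Lambda v^{\mathcal A}-\{L/2-o_p(L)\}\|v^{\mathcal A^c}\|_1.$$
By (2.3), $\|\mathbb Xv\|^2\ge\|Gv^{\mathcal A}\|^2-Cn\|v^{\mathcal A}\|_1\|v^{\mathcal A^c}\|_1$. For small enough $c$ we have $Cn\|v^{\mathcal A}\|_1\le L/4$ whp, and (H3) forces $v=0$.

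*Part (iii).* If $B_U\succ\lambda/n$, then $\mathbb B(K\lambda/n)\subset\mathcal U$ for large $n$. Strong convexity on $\mathcal U\cap\{b=0\}$ gives the first claim.

Under the additional condition, the penalty on $\mathcal A$ is constant on the cube, so $G^\top\hat r=0$. By (2.4), the remaining penalty is at least $c_K\lambda\|b\|_1$ there. Hence
$$Q(\hat\beta+v)-Q(\hat\beta)\ge\|\mathbb Xv\|^2+\{c_K\lambda-o_p(\lambda)\}\|v^{\mathcal A^c}\|_1,$$
which is whp positive for all $v\neq0$ with $\hat\beta+v$ in the cube. □

### 2.3 Proof of Proposition 1

Exchange two rows so that $|\epsilon_1|=\|\epsilon\|_\infty$. The design keeps its law and remains independent of $\epsilon$. Let $x=(g,u)$ be the first row of $(G,Z)$, and let $j^*$ be the first index maximising $|u_j|$. A tilde means that the first row has been set to zero.

For fixed $\varsigma>0$, define
$$\tau=\varsigma L/M\preceq\sqrt T,\qquad\mathcal H_\varsigma=\{|\epsilon_1|\ge2\tau,\ \ \tau|u_{j^*}|\ge2L\}.$$
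The two events defining $\mathcal H_\varsigma$ are independent. The lower tail bounds give

$$\liminf\mathbb P(\mathcal H_\varsigma)>0,\qquad\text{and}\qquad\liminf\mathbb P(\mathcal H_\varsigma)\ge1-e^{-c\varsigma^\nu}\ \text{ if }M\succ\lambda/\sqrt T. \tag{2.5}$$

The vector $\tilde Z_{j^*}$ has i.i.d. centred entries in rows $2,\dots,n$. It is independent of $\epsilon$, $G$, $u$ and the other columns. Put $y^*=\epsilon+\sum_{j\ne j^*}Z_jw_j$, so that $\|y^*\|=O_p(\sqrt T)$.

Uniformly over $\beta\in\mathbb B(K\lambda/n)$ with $b=0$, we have $r_1=\epsilon_1+o_p(1)$ and
$$\tilde Z_{j^*}^\top r=\tilde Z_{j^*}^\top y^*+\|\tilde Z_{j^*}\|^2w_{j^*}-\tilde Z_{j^*}^\top G\theta=o_p(\lambda).$$
On $\mathcal H_\varsigma$ it follows that $|Z_{j^*}^\top r|\ge4L-o_p(L)$, which violates stationarity. Now apply (2.5), letting $\varsigma\to\infty$ for the second claim. □

### 2.4 Proof of Theorem 2

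Define the convex function
$$F(\beta)=\tfrac12\|\epsilon-\mathbb Xd\|^2+L\|b\|_1.$$
By (H5), $Q/2-F$ is constant on $\mathbb B(2c\lambda/n)$ for some $c>0$ and all large $n$. Therefore, within $\mathbb B(c\lambda/n)$,

$$\text{stationary points of }Q=\text{local minima of }Q=\text{global minimisers of }F. \tag{2.6}$$

We keep the notation of Section 2.3. The next lemma uses leave-one-out comparisons, in the spirit of El Karoui et al. (2013).

**Lemma 2.** *Assume the conditions of Theorem 2, $\lambda/\sqrt T\preceq M\preceq n\sqrt T/\lambda$ and $a\prec\lambda/n$. Let $\mathcal E$ be the event that $\mathbb B(a)$ contains a minimiser of $F$. Then $\mathbb P(\mathcal E\cap\mathcal H_\varsigma)\to0$.*

*Proof.* We may enlarge $a$ so that $a\ge2B_0\vee(\sqrt T/n)$. Note that $aM\prec\sqrt T$. We treat $\epsilon_1>0$; otherwise reverse the sign of the tilt in Step 2. On $\mathcal E$, let $\beta_0+\hat d\in\mathbb B(a)$ minimise $F$, with residual $\hat r$.

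*Step 1: the first residual is small.* Let $\rho(y)$ be the optimal residual when a response $y$ is fitted with $G$ unpenalised and the columns $Z_j$, $j\ne j^*$, penalised by $L\|\cdot\|_1$. Then $\|\rho(y)\|\le\|y\|$ and $\hat r=\rho(y^*-Z_{j^*}\hat d_{j^*})$.

Let $e_1$ be the first coordinate vector. By (P), the curve $k(t)=\rho(y^*-te_1)$ is 1-Lipschitz. It is independent of $\tilde Z_{j^*}$. Taking conditional expectations on the right side of
$$\sup_{|t|\le\sqrt T}|\tilde Z_{j^*}^\top k(t)|\le|\tilde Z_{j^*}^\top k(0)|+\int_{-\sqrt T}^{\sqrt T}|\tilde Z_{j^*}^\top k'(t)|\,dt$$
shows that the supremum is $O_p(\sqrt T)$.

On $\mathcal E$ we have $|u_{j^*}\hat d_{j^*}|=O_p(aM)=o_p(\sqrt T)$ and $\|\hat r-k(u_{j^*}\hat d_{j^*})\|\le a\|\tilde Z_{j^*}\|$. Hence $\tilde Z_{j^*}^\top\hat r=O_p(\sqrt T+na)=o_p(L)$. Since $|Z_{j^*}^\top\hat r|\le L$, we conclude that $|\hat r_1|<\tau$ on $\mathcal E\cap\mathcal H_\varsigma$, apart from an event of vanishing probability.

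*Step 2: a deterministic tilt.* On the cube $\|d\|_\infty\le a$, with $b=d^{\mathcal A^c}+w$, define
$$F_t(d)=\tfrac12\|\tilde\epsilon-\tilde{\mathbb X}d\|^2-t\,x^\top d+L\|b\|_1.$$
The subgradient conditions show that $\hat d$ minimises $F_{\hat r_1}$. Let $d^*$ be an extreme point of the compact convex set of minimisers of $F_\tau$, and let $b^*=d^{*\mathcal A^c}+w$. Adding the two optimality inequalities gives $(\tau-\hat r_1)\,x^\top(d^*-\hat d)\ge0$. On the event of Step 1, therefore,

$$x^\top d^*\ge x^\top\hat d=\epsilon_1-\hat r_1\ge\epsilon_1/2.$$

Since $\sqrt T/|\epsilon_1|=O_p(1)$, it suffices to prove that $x^\top d^*=o_p(\sqrt T)$.

*Step 3: deterministic bounds.* Put
$$\mathcal L=\{j\notin\mathcal A:\tau|u_j|\le L/4\},\qquad\Theta=a\|g\|_1+a\sum_{j\notin\mathcal A\cup\mathcal L}|u_j|.$$
Then $\mathbb E\Theta\preceq a(1+pM^{1-\nu})\prec\sqrt T$. Write $\mathbb P_*$ for probability given $\epsilon$, $G$, $\mathcal L$ and $(u_j)_{j\notin\mathcal L}$. We may assume that these variables satisfy $\Theta\le\sqrt T$ and $\|\epsilon\|\le\ell\sqrt T$.

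On the cube, $\tau|x^\top d|\le\tau\Theta+(L/4)(\|b\|_1+B_0)$. Also $LB_0\prec T$. Hence $F_\tau(d)\le F_\tau(0)$ implies

$$\|\tilde\epsilon-\tilde{\mathbb X}d\|^2+L\|b\|_1\le CT\ell^2. \tag{2.7}$$

The columns $Z_j$ with $b_j^*\ne0$ and $|d_j^*|<a$ are linearly independent. Otherwise $F_\tau$ would be affine, hence constant, on a segment centred at $d^*$, contradicting extremality.

If $|d_j^*|=a$ then $|b_j^*|\ge a/2$. By (2.7) there are at most $CT\ell^2/(La)=o(n)$ such indices. So $|\operatorname{supp}b^*|\le2n$ for large $n$.

*Step 4: leaving out one column.* For $j\in\mathcal L$, let $r^{(j)}=\tilde\epsilon-\tilde{\mathbb X}d$ be the residual at a minimiser of $F_\tau$ subject to $d_j=0$. Put $\zeta_j=\tilde Z_j^\top r^{(j)}$. Under $\mathbb P_*$, the variables $u_j$, $\tilde Z_j$ and $r^{(j)}$ are independent. By (2.7), $\|r^{(j)}\|/L\le C\ell n^{-c_0}$.

Let $\phi_j(t)$ be the minimum of $F_\tau(d)-L|b_j|$ subject to $d_j=t$. By (P), $\phi_j$ is convex, its derivative is $\|\tilde Z_j\|^2$-Lipschitz, and $\phi_j'(0)=-\zeta_j-\tau u_j$. The coordinate $d_j^*$ minimises $\phi_j(t)+L|t+w_j|$ on $[-a,a]$, and $-w_j$ is interior to this interval.

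Call $j$ exceptional if $\|\tilde Z_j\|^2|w_j|>L/4$. By Markov's inequality, the expected number of exceptional indices is at most $CnB_0/L=o(1)$. For non-exceptional $j\in\mathcal L$ we have $|\phi_j'(-w_j)+\zeta_j|\le L/2$, so

$$|\zeta_j|<L/2\ \Rightarrow\ b_j^*=0,\qquad|\zeta_j|>2L\ \Rightarrow\ b_j^*\ne0. \tag{2.8}$$

The second implication and Step 3 give $\sum_{j\in\mathcal L}\mathbb P_*(|\zeta_j|>2L)\le2n+o(1)$.

For fixed $v$ with $v_1=0$ and $\|v\|=o(L)$, Lévy's inequality for symmetric summands and (H4) give
$$\mathbb P(|Z_j^\top v|>2L)\ge\tfrac12\mathbb P\big(\max_i|Z_{ij}v_i|>2L\big)\ge c(\|v\|_\nu/L)^\nu.$$
Compare this with (2.2) at $x=L/2$, taking $v=r^{(j)}$. Since $p\preceq n^\nu$, a large fixed $k$ yields

$$\sum_{j\in\mathcal L}\mathbb P_*(|\zeta_j|\ge L/2)\le Cn+Cp(\ell n^{-c_0})^{2k}\le Cn. \tag{2.9}$$

*Step 5: conclusion.* Let $U=(\lambda/\sqrt T)^{1/(\nu-1)}$. When no index is exceptional, (2.8) gives
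$$|x^\top d^*|\le\Theta+\sum_j|u_jw_j|+U\|b^*\|_1+2a\sum_{j\in\mathcal L}|u_j|\mathbf 1\{|u_j|>U,\ |\zeta_j|\ge L/2\}.$$
The first two terms are $o_p(\sqrt T)$. The third is at most $CUT\ell^2/\lambda=o(\sqrt T)$, because $\nu>2$. By independence of $u_j$ and $\zeta_j$, and by (2.9), the last term has conditional mean at most $CanU^{1-\nu}=Can\sqrt T/\lambda=o(\sqrt T)$. □

We now prove the theorem. The left side of (1.1) has order $(\sqrt TM/n)\wedge(\sqrt T/M)$.

If (1.1) fails, then $\lambda/\sqrt T\preceq M\preceq n\sqrt T/\lambda$ along a subsequence. There, Lemma 2 and (2.5) give $\limsup\mathbb P(\mathcal E)<1$ for every $a\prec\lambda/n$. By (2.6), $D_n$ is not $o_p(\lambda/n)$. If also $M\succ\lambda/\sqrt T$, letting $\varsigma\to\infty$ gives $\mathbb P(\mathcal E)\to0$, which is the last assertion.

If (1.1) holds, every subsequence has a further subsequence on which $M\prec\lambda/\sqrt T$ or $M\succ n\sqrt T/\lambda$. In the first case Theorem 1 applies, since (H4) and (H5) imply (H3) and $\psi\prec\lambda/n$. In the second case Theorem 3 applies; its proof below uses only (2.6) from this section. Either way $D_n=o_p(\lambda/n)$. □

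### 2.5 Proof of Theorem 3

The rows are now in their original order. Put $h=L/M$. Our assumptions give $M\succ n^{c_0}\sqrt T$ and $h\prec n/\sqrt T$.

By (H4), $\mathbb P(M/M_i>x)\le e^{-cx^\nu}$ for $x>0$, and $\mathbb P(M_i>xM)\le Cx^{-\nu}$ for $x\ge1$. So $h_i/h$ has bounded moments of all orders and is bounded away from zero in probability. For $t\ge2$ we have $\mathbb E(|\epsilon_1|\wedge x)^t\asymp x^t\wedge x^{t-\gamma}$ uniformly in $x>0$. Finite Fisher information makes $f$ bounded and uniformly continuous. It follows that

$$\mathbb E|r_1^0|^t\asymp h^t\wedge h^{t-\gamma},\qquad\pi_n\asymp h\wedge1. \tag{2.10}$$

Together with $h\prec n/\sqrt T$, this proves (1.3). It also shows that $\|r^0\|=O_p(\sqrt n\sigma_n)=O_p(n^{-c}\sqrt T)$.

Define
$$J_i=\{j\notin\mathcal A:|Z_{ij}|\ge M_i/3\},\qquad J=\bigcup_iJ_i.$$
On $\{M/M_i\le2^l\}$, the size $|J_i|$ is at most a binomial count with mean at most $C2^{l\nu}$. Split according to the dyadic size of $M/M_i$, and use Cauchy–Schwarz with the exponential tail above. This shows that $|J_i|$ has bounded moments of all orders. In particular $|J|\le Cn$ whp.

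Choose a deterministic $\Delta$ with
$$\sqrt n\,(\sqrt T/M+B_0+R_n^{-1})\prec\Delta\prec\lambda/\sqrt n.$$
This is possible because $M\succ n\sqrt T/\lambda$. Let
$$\Phi(y)=\min_b\{\tfrac12\|y-Zb\|^2+L\|b\|_1\},$$
and let $\Pi(y)=\nabla\Phi(y)$ be the optimal residual. Let $\varphi$ clip the $i$th coordinate of a vector to $[-h_i,h_i]$, so that $r^0=\varphi(\epsilon)$.

**Lemma 3.** *There are random variables $\eta=o_p(1)$ and $K_n=O_p(\sqrt T/M)$ for which the following holds whp. For every $y$ with $\|y-\epsilon\|\le\Delta$ and every minimiser $b$ in $\Phi(y)$, with $r=\Pi(y)$, there is a vector $z$ such that*
$$\|z-\epsilon\|\le2\Delta,\qquad\|r-\varphi(z)\|\le\eta\|r\|,\qquad\|b\|\le K_n,\qquad\operatorname{supp}b\subset\bigcup_{i:\,|z_i|\ge h_i/2}J_i.$$
*Moreover $|\operatorname{supp}b|\ge\#\{i:|\epsilon_i|>\sqrt n\}$.*

*Proof.* *Step 1: separating the large entries.* Let $m=M/\ell$. Write $Z=S+V$, where $S$ retains the entries of modulus greater than $m$. Put $M_*=\min_iM_i$.

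Whp, $M_*\ge M/\sqrt\ell$ and no column of $S$ has two nonzero entries. Indeed, the two failure probabilities are at most $ne^{-c\ell^{\nu/2}}$ and $Cn^2\ell^{2\nu}/M^\nu$, and both vanish because $\nu\ge2\gamma>2$. On this event the sets $J_i$ are disjoint, and they and the $M_i$ are determined by $S$. Given $(S,\epsilon)$, the entries of $V$ are independent and symmetric, with bounded moments of each order below $\nu$.

For $j\in J_i$, put $\bar b_j=3|\epsilon_i|/M_i$, and put $\bar b_j=0$ off $J$. Since $\mathbb E(|J_i|/M_i^2)\preceq M^{-2}$, we have $\|\bar b\|=O_p(\sqrt T/M)$. Define
$$\eta=\|V_J\|/M_*,\qquad\Gamma=\sup\{\|Vb\|:|b_j|\le\bar b_j\text{ for all }j\}.$$

*Step 2: four estimates.* We claim that $\eta=o_p(1)$ and that whp

$$\Gamma\le\Delta/2,\qquad\|V_J^\top r^0\|/M_*\le\Delta, \tag{2.11}$$

$$\|V^\top(r^0+v)\|_\infty\le L/4\quad\text{whenever }\|v\|\le4\Delta,\ \|v\|_\infty\le3L/M_*. \tag{2.12}$$

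For $\eta$, take $t\in(2,2\gamma)$. For independent centred variables, von Bahr and Esseen (1965) give $\mathbb E|\sum\xi_i|^{t/2}\le2\sum\mathbb E|\xi_i|^{t/2}$. Apply this to the centred squared entries in each of the $O(n)$ rows and columns of $V_J$. Their largest Euclidean norm is then $O_p(n^{2/t})$.

A matrix with fixed moduli and independent symmetric signs has expected spectral norm at most $\sqrt{2\log(\text{rows}+\text{columns})}$ times its largest row or column norm (Tropp, 2015, Theorem 4.1.1). Thus $\eta=O_p(\ell n^{2/t}/M)$, which is $o_p(1)$ for $t$ close to $2\gamma$.

Next, $\Gamma=\sup_{\|v\|\le1}\sum_j\bar b_j|V_j^\top v|$. Apply symmetrisation and contraction (Ledoux and Talagrand, 1991) to the independent columns, conditionally on $(S,\epsilon)$. With independent signs $s_j$, this gives
$$\mathbb E\Gamma\le\sup_{\|v\|\le1}\sum_j\bar b_j\mathbb E|V_j^\top v|+4\mathbb E\Big\|\sum_js_j\bar b_jV_j\Big\|\le C(\sqrt{|J|}+\sqrt n)\|\bar b\|.$$
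So $\Gamma=O_p(\sqrt{nT}/M)=o_p(\Delta)$. A conditional second moment bound gives $\|V_J^\top r^0\|/M_*=O_p(\sqrt{n\ell}\,\|r^0\|/M)=o_p(\Delta)$. This proves (2.11).

For (2.12), suppose first that $M\le n^3$. We have $|V_{ij}r_i^0|\le L/\sqrt\ell$, and $\|r^0\|^2\le T$ whp. Apply (2.1) conditionally, with a large fixed $k$, and take a union bound. This gives $\|V^\top r^0\|_\infty\le L/8$ whp. Lemma 1 gives $\|V^\top v\|_\infty\le C(\sqrt n\Delta+L/\sqrt\ell)=o(L)$.

Suppose instead that $M>n^3$, so that $n^{1+\nu}\le p^{1/2}$. The probability that some column has four entries exceeding $m/n$ in modulus is at most $Cp(n^{1+\nu}m^{-\nu})^4\le C\ell^{4\nu}/p\to0$. Hence $\max_j\|V_j\|_1\le4m$ whp. The left side of (2.12) is then at most $16mL/M_*=o(L)$.

*Step 3: a self-improving bound.* Work on the events above, with $\eta\le1/12$. For $t\in[0,1]$, let $b$ solve the problem defining $\Phi(y)$ with $Z$ replaced by $S+tV$. Let $r$ be its residual, and put
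$$\xi=tV^\top r,\qquad z=y-tVb.$$
We show that $\|\xi\|_\infty\le L/2$ implies $\|\xi\|_\infty\le L/4$.

The optimality conditions state that $|S_j^\top r+\xi_j|\le L$, with $S_j^\top r+\xi_j=L\operatorname{sgn}b_j$ when $b_j\ne0$. Let $\xi_i^*=\max_{j\in J_i}|\xi_j|$. The condition for a column attaining $M_i$ gives
$$|r_i|\le h_i+\xi_i^*/M_i\le3h_i/2.$$

If $b_j\ne0$, then $S_j$ has a nonzero entry, in row $i$ say, and
$$S_{ij}r_i\operatorname{sgn}b_j\ge L-|\xi_j|\ge L/2.$$
It follows that $j\in J_i$, that $S_{ij}b_j$ has the sign of $r_i$, and that $|r_i|\ge h_i-\xi_i^*/M_i\ge h_i/2$.

There is therefore no cancellation in the identity $z_i=r_i+\sum_{j\in J_i}S_{ij}b_j$. Whether or not $J_i$ contains an active index, we obtain

$$\sum_{j\in J_i}|b_j|\le3|z_i|/M_i,\qquad|r_i-\varphi(z)_i|\le\xi_i^*/M_i. \tag{2.13}$$

Let $b'$ equal $b$ multiplied on each $J_i$ by $1\wedge|\epsilon_i/z_i|$, and let $b''=b-b'$. Then $|b_j'|\le\bar b_j$ and $\|b''\|\le3\|z-\epsilon\|/M_*$. Consequently
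$$\|Vb\|\le\Gamma+3\eta(\Delta+\|Vb\|).$$
This gives $\|Vb\|\le\Delta$ and $\|z-\epsilon\|\le2\Delta$.

By (2.13), $\|r-\varphi(z)\|\le\|V_J^\top r\|/M_*$. Using (2.11) and the 1-Lipschitz property of $\varphi$,
$$\|r-r^0\|\le\Delta+\eta\|r-r^0\|+2\Delta.$$
Thus $\|r-r^0\|\le4\Delta$. Also $\|r-r^0\|_\infty\le3L/M_*$. Now (2.12) gives $\|\xi\|_\infty\le L/4$.

*Step 4: continuation.* The residual is continuous in $t$, because solutions are uniformly bounded, their limits are solutions, and the residual is unique. So $\|\xi\|_\infty$ is continuous in $t$, vanishes at $t=0$, and avoids $(L/4,L/2]$. Step 3 therefore applies at $t=1$.

This proves the displayed claims with $K_n=\|\bar b\|+6\Delta/M_*$. Finally, $2\Delta+2L/M_*\prec\sqrt n$. So $|\epsilon_i|>\sqrt n$ forces $z_i\neq r_i$, and $J_i$ then contains an active index. □

Put $y_0=\epsilon+Zw$ and $\Psi(\theta)=G^\top\Pi(y_0-G\theta)$.

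**Lemma 4.** *For each fixed $t\in\mathbb R^{\mathcal A}$,*
$$\Psi(t/R_n)=G^\top r^0-\sqrt n\,\sigma_n\,\mathcal C_{\mathcal A\mathcal A}t+o_p(\sqrt n\,\sigma_n).$$

*Proof.* By passing to subsequences, we may assume that $h\to0$, $h\asymp1$ or $h\to\infty$. Write $\theta=t/R_n$. Both $\|Zw\|$ and $\|G\theta\|$ are $o_p(\Delta)$, so Lemma 3 applies to $y_0$ and $y_0-G\theta$.

*The score at zero.* For the vector $z$ associated with $y_0$, we claim that $\|\varphi(z)-r^0\|=o_p(\sqrt n\sigma_n)$. If $h\succeq1$, this follows from $\Delta\prec\sqrt n$.

If $h\to0$, choose $\delta_n\to0$ with $\delta_n\succ h\vee(\Delta/\sqrt n)$. The $i$th coordinates agree unless $|\epsilon_i|\le2\delta_n$, $h_i>\delta_n$ or $|z_i-\epsilon_i|>\delta_n$. These exceptions cover $o_p(n)$ rows. The claim follows from Cauchy–Schwarz, since $\sum_ih_i^4=O_p(nh^4)$ and $\sigma_n\asymp h$.

Lemma 3 now gives $\|\Pi(y_0)-r^0\|=o_p(\sqrt n\sigma_n)$. This difference is independent of $G$, whose rows are i.i.d. and centred. Hence

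$$G^\top\{\Pi(\epsilon+Zw)-\varphi(\epsilon)\}=o_p(\sqrt n\sigma_n). \tag{2.14}$$

*The case $h\preceq1$.* Here $\theta=O(n^{-1/2})$. We use contiguity, as Jurečková (1969) did for rank statistics. Finite Fisher information implies that the law of $(\epsilon-G\theta,G)$ is contiguous to that of $(\epsilon,G)$ (van der Vaart, 1998, Chapters 6 and 7). Adjoining the independent matrix $Z$ leaves the likelihood ratio unchanged. So (2.14) also holds with $\epsilon$ replaced by $\epsilon-G\theta$, that is,
$$\Psi(\theta)=G^\top\varphi(\epsilon-G\theta)+o_p(\sqrt n\sigma_n).$$

Let $\omega$ be the modulus of continuity of $f$. Let $\partial(x)$ be the change in the clipped value of $\epsilon_1$ when $x$ is subtracted from $\epsilon_1$. Integration against $f$ gives
$$|\mathbb E\partial(x)+\pi_nx|\le Ch|x|\,\omega(|x|),\qquad\mathbb E\partial(x)^2\le Ch^2(1\wedge|x|).$$
By dominated convergence, $G^\top\{\varphi(\epsilon-G\theta)-r^0\}$ has mean $-n\pi_n\mathcal C_{\mathcal A\mathcal A}\theta+o(\sqrt nh)$ and variance $o(nh^2)$. Since $\sigma_n\asymp h$, the lemma follows in this case.

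*The case $h\to\infty$.* Here $\pi_n\to1$. Let $b(\theta)$ and $b(0)$ be minimisers for the responses $y_0-G\theta$ and $y_0$, and put $v=Z\{b(\theta)-b(0)\}$. Then
$$\Psi(\theta)-\Psi(0)=-G^\top G\theta-G^\top v,$$
and $\|v\|\le\|G\theta\|=O_p(\sigma_n)$ by (P). It remains to show that $G^\top v=o_p(\sqrt n\sigma_n)$.

If $|z_i|\ge h_i/2$, then $|\epsilon_i|\ge h_i/4$, $h_i\le4$ or $|z_i-\epsilon_i|>1$. For either response this happens in $o_p(n)$ rows. Since $\sum_i|J_i|^2=O_p(n)$, there is a deterministic $k=o(n)$ such that whp $v$ lies in the span of at most $k$ columns of $Z_J$.

Given $Z$ with $|J|\le Cn$, there are $e^{o(n)}$ such spans. The unit sphere of each has a $1/2$-net of size at most $5^k$. Fix $\delta'>0$. Split a column of $G$ as $g'+g''$, where both parts have i.i.d. centred entries, those of $g'$ are bounded, and those of $g''$ have variance at most $\delta'^2$.

Hoeffding's inequality and a union bound over the nets show that whp every projection of $g'$ onto these spans has norm at most $\delta'\sqrt n$. Also $\|g''\|\le2\delta'\sqrt n$ whp. As $\delta'$ is arbitrary, $\|G^\top v\|=o_p(\sqrt n)\|v\|$, as required. □

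To finish the proof of Theorem 3, define
$$N_n=\frac{G^\top r^0}{\sqrt n\sigma_n},\qquad A_n(t)=\frac{R_n}{\sqrt n\sigma_n}\{\Phi(y_0-Gt/R_n)-\Phi(y_0)\}.$$
By (2.10), the Lyapunov ratio of $N_n$ of order $u\in(2,\nu)$ is $O[\{(1\vee h)^\gamma/n\}^{u/2-1}]=o(1)$. So $N_n\xrightarrow{d}N(0,\mathcal C_{\mathcal A\mathcal A})$.

The function $A_n$ is convex, and Lemma 4 gives $\nabla A_n(t)=\mathcal C_{\mathcal A\mathcal A}t-N_n+o_p(1)$ for each $t$. Its derivative along a segment is monotone, so upper and lower Riemann sums yield
$$A_n(t)=\tfrac12t^\top\mathcal C_{\mathcal A\mathcal A}t-t^\top N_n+o_p(1).$$
For convex functions with such a pointwise expansion and tight $N_n$, all minimisers equal $\mathcal C_{\mathcal A\mathcal A}^{-1}N_n+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary).

The function $F$ has minimisers, and for each of them $R_n\hat\theta$ minimises $A_n$. This proves (1.2) for minimisers of $F$. It also gives $\|Zw-G\hat\theta\|=o_p(\Delta)$. Lemma 3 then yields $\|\hat b\|=O_p(\sqrt T/M)$ and
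$$|\operatorname{supp}\hat b|\ge\#\{i:|\epsilon_i|>\sqrt n\}\to\infty\quad\text{in probability}.$$
All minimisers of $F$ therefore lie within $o_p(\lambda/n)$ of $\beta_0$. By (2.6), they are whp exactly the stationary points of $Q$ in $\mathbb B(c\lambda/n)$, and each is a local minimum. □
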